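# Two-sided Rolling Horizon Search and the Evaluation Complexity of Dynamic Programs with Independent Random Costs

Claude

*Autonomous unpublished manuscript*

To determine what can be achieved on a deterministic dynamic program whose costs are expensive to evaluate, we study shortest path problems on arbitrary known networks with $S$ stages and bounded out-degree. The arc costs are independent, have known distributions, and vary in intervals of length one. We show that one procedure is universal: it places waypoints and runs a rolling horizon from both ends of each unfinished part of the path. For fixed $\varepsilon>0$, it matches within $\varepsilon S$ the expected cost of *every* algorithm that makes $wS$ evaluations, and it makes only $w^{O(1)}S$ evaluations. A Bellman equation over pairs of nodes therefore gives, to first order in $S$, the best cost attainable with a linear, polynomial or subexponential number of evaluations. We also show that a few parallel rounds of evaluations, such as a few iterations of Sampled Fictitious Play, do no better to first order than waypoints fixed in advance.

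*Key words*: Dynamic Programming, Rolling horizon, Query complexity, Sampled Fictitious Play

## 1. Introduction

In many dynamic programming (DP) models the network of states is known in advance, while the cost of each action must be obtained from a simulation when the problem is solved. The number of cost evaluations then governs the running time. Dolinskaya et al. (2014) met this difficulty in routing a vessel through a random wave field. Dijkstra's algorithm needed too many evaluations, and a short rolling horizon led the vessel away from its target. A few iterations of their parameter-free Sampled Fictitious Play (SFP) algorithm gave good paths, and they asked which problems their algorithm solves especially well.

Behind that question is one that does not depend on the algorithm. Given a network and the statistics of its costs, how good a path can be found with a limited number of evaluations, and by what method? The range of methods is wide. An algorithm may start anywhere, grow many fragments in either direction, abandon some, and join the others in any order.

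We answer this question, up to a polynomial change in the budget and a small error per stage, for independent costs of bounded range. For each horizon $h$ we define a number $W_h$ by a Bellman equation whose states are pairs of nodes. Let $V(w)$ be the least expected cost attainable with $wS$ evaluations. If out-degrees are at most $N$ and each cost varies in an interval of length one, then
$$
W_h-5S\sqrt{\frac{\log(2wh)}{h}}\;\le\;V(w)\;\le\;W_h+S\,\frac{h\log N}{\log w}
\qquad(h\ge1,\ w\ge2). \tag{1}
$$
Thus a budget of $w$ evaluations per stage is worth a horizon of order $\log w$. The bounds do not involve the size of the network, and they require no symmetry or stationarity.

### 1.1. Related Work and our Contributions

SFP was proposed as an optimization method by Lambert et al. (2005), and was adapted to DP by Epelman et al. (2011) and Dolinskaya et al. (2014). The last paper proves that an optimal path is eventually drawn. Rules for choosing which arcs to evaluate are studied by Ryzhov and Powell (2011) and Haghtalab et al. (2018). Karntikoon et al. (2024) give an example in which finding a short path takes many probes. For rolling horizons see Alden and Smith (1992). Merlis (2026) derives Bellman equations for forward look-ahead in batches of adaptive length, which resemble the one-sided part of our equation.

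Sharp results valid for all algorithms are known for trees. Karp and Pearl (1983) found nearly optimal paths in linear time in a binary tree with identically distributed costs, and Pemantle (2009) proved lower bounds for that problem. The closest result to ours is due to Addario-Berry and Maillard (2020). For a binary tree with Gaussian costs whose variance depends on the depth, they identify a threshold that forward look-ahead attains and that no subexponential algorithm passes.

Outside trees, forward search is not enough. For the problem of finding an open path in two trees glued at their leaves, Angel et al. (2008) and Hunter and Pippenger (2013) showed that searching from both ends can save an exponential factor. Hunter and Pippenger also observed that two such networks in series require a start in the middle.

Our main contribution is to prove that, in the sense of (1), these two devices are the only ones needed on any staged network (Theorem 1). To our knowledge, no such characterization was known for general networks. We also characterize what a few parallel rounds can attain (Theorem 2), and extend both results to locally dependent costs (Theorem 3). Finally, we compute an exact hardness threshold for a time-homogeneous DP with long memory and a prescribed final state (Theorem 4).

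Several ingredients are borrowed. Charging a favorable piece of the path to the moment at which it is first touched appears in Pemantle (2009) and Addario-Berry and Maillard (2020). Our decomposition of the path is a coarsened Cartesian tree (Vuillemin 1980). Evaluating the optimal solutions of simulated scenarios is a known technique in stochastic matching (Behnezhad et al. 2020).

## 2. Two-sided Rolling Horizon Algorithm

### 2.1. Notation and problem definition

Let $G=(\mathcal V,\mathcal A)$ be a finite directed network with stages $\mathcal V_0=\{o\},\mathcal V_1,\dots,\mathcal V_S=\{f\}$. Every arc leads from $\mathcal V_{s-1}$ to $\mathcal V_s$ for some $s$, and these arcs form *layer* $s$. Every node lies on an $o$–$f$ path and has at most $N$ outgoing arcs, where $N\ge2$. We write $c(\gamma)$ for the total cost of a set of arcs $\gamma$, and $d(u,v)$ for the least cost of a $u$–$v$ path. Logarithms are natural.

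ASSUMPTION 1. *The arc costs are independent, and each takes values in a fixed interval of length one. The distributions and the intervals may differ between arcs.*

This assumption holds throughout Section 2. The costs are drawn once, so the DP to be solved is deterministic.

A *search algorithm* knows $G$ and the distributions, and may randomize. It repeatedly submits a batch of arcs, located anywhere in $G$, and receives their costs. It then outputs an $o$–$f$ path $P$. For an integer $w\ge2$, it has *budget* $w$ if it never evaluates more than $wS$ arcs in total. Let $V(w)$ be the infimum of $\mathrm E\,c(P)$ over these algorithms, and $V_r(w)$ the infimum over those that use at most $r$ batches. Let $V^\star=\mathrm E\,d(o,f)$.

A *gap* is a pair $(u,v)$ such that $v$ is reachable from $u$. Its length $\ell(u,v)$ is the number of layers between them. For $i,j\ge0$ with $1\le i+j\le\ell(u,v)$, an *$(i,j)$-advance* $\gamma$ consists of the first $i$ and the last $j$ arcs of some $u$–$v$ path. It leaves a shorter gap $(u_\gamma,v_\gamma)$. The $i+j$ layers it occupies form its *window*.

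Fix an integer horizon $h\ge1$. Set $W(u,u)=0$ and, in order of increasing gap length, define
$$
Z_{ij}(u,v;c)=\min_{\gamma}\{c(\gamma)+W(u_\gamma,v_\gamma)\},\qquad z_{ij}(u,v)=\mathrm E\,Z_{ij}(u,v;c), \tag{2}
$$
$$
W(u,v)=\min\Big\{\min_x\,[W(u,x)+W(x,v)],\ \ \min_{1\le i+j\le\min\{h,\ell(u,v)\}}z_{ij}(u,v)\Big\}. \tag{3}
$$
Here $\gamma$ ranges over $(i,j)$-advances, and $x$ over interior nodes of $u$–$v$ paths. The first option in (3) fixes a waypoint without evaluating anything. The second looks ahead from both ends and then commits to the best advance. Put $W_h=W(o,f)$.

We also need the value of waypoints that are all fixed in advance:
$$
U_h=\min\Big\{\sum_{k=1}^{m}\mathrm E\,d(x_{k-1},x_k):\ x_0=o,\ x_m=f,\ 1\le\ell(x_{k-1},x_k)\le h\Big\}.
$$
A gap of length $L\le h$ has $z_{L0}(u,v)=\mathrm E\,d(u,v)$, and each cost is within 1 of its mean. Hence, for every realization of the costs,
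$$
W_h\le U_h\le\min_{P}\mathrm E\,c(P)\le d(o,f)+S, \tag{4}
$$
where the minimum is over fixed paths.

### 2.2. Sampled Two-sided Rolling Horizon Algorithm

We call the minimizing advance in (2) the *best reply* to the cost vector $c$. All ties are broken by fixed rules. A *fictitious* cost is an independent draw from the known distribution, and requires no evaluation.

*Step 0: Initialization.* Solve (3). Let $(o,f)$ be the only unfilled gap.

*Step 1: Plan.* Stop if no gap of positive length remains. Otherwise take the leftmost one, $(u,v)$. If a waypoint $x$ attains the minimum in (3), replace the gap by $(u,x)$ and $(x,v)$, and repeat this step. Otherwise let $(i,j)$ attain the minimum.

*Step 2: Draw.* Draw $w$ fictitious cost vectors. Compute the best reply to each, and evaluate the arcs of these $w$ advances.

*Step 3: Best Reply.* Form $\tilde c$ from the costs just evaluated and new fictitious costs on the other arcs of the window. Let $\gamma$ be the best reply to $\tilde c$.

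*Step 4: Update.* Add $\gamma$ to the path, replace $(u,v)$ by $(u_\gamma,v_\gamma)$, and return to Step 1.

Every layer belongs to exactly one window, so the algorithm has budget $w$.

### 2.3. Algorithm Analysis: Comparison with All Search Algorithms

We first bound the cost of the path that this algorithm returns.

PROPOSITION 1. *The algorithm satisfies $\mathrm E\,c(P)\le W_h+Sh\log N/\log w$.*

*Proof.* Condition on the history before an execution of Step 2. No arc of the current window has been evaluated. Therefore $\tilde c$ has the original distribution on the window and is independent of the $w$ draws.

Consider the sum of $\tilde c(\gamma)$ over the advances made so far, plus the sum of $W$ over the unfilled gaps. By (2) and (3), this is a martingale. Hence $\mathrm E\sum\tilde c(\gamma)=W_h$ at termination.

Call an advance a *miss* if it is not one of the $w$ advances evaluated in Step 2. The difference $c(\gamma)-\tilde c(\gamma)$ is at most $h$ for a miss, and is zero otherwise. Let $\pi$ be the distribution of the best reply at the current step. For $0<x\le1$,
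$$
\log(1/x)=\sum_{k\ge1}\frac{(1-x)^k}{k}\ge(1-x)^w\log w .
$$
So the conditional probability of a miss is
$$
\sum_\gamma\pi(\gamma)(1-\pi(\gamma))^w\le\frac{H(\pi)}{\log w},
$$
where $H$ denotes entropy.

The earlier advances determine the current gap, the pair $(i,j)$, and $\pi$. By the chain rule, the expected sum of the terms $H(\pi)$ is the entropy of the whole sequence of advances. That sequence can be read from $P$ one advance at a time, so its entropy is at most $\log N^S$. The expected number of misses is thus at most $S\log N/\log w$. □

The horizon needs no tuning, since one can choose the $h$ that minimizes this bound before evaluating any arc.

Step 0 can also be carried out by simulation. Replace each expectation in (2) by an average over $O(\delta^{-2}\log(|\mathcal A|/\delta))$ new fictitious vectors. The averaged variable has range at most $i+j$, so no error exceeds $i+j$. By Hoeffding's inequality, all errors are at most $\delta(i+j)$ with probability at least $1-\delta$. Errors add over the layers, once in the computed value and once in the martingale, so the bound increases by at most $4\delta S$. A best reply takes two shortest path computations and a minimization over pairs of nodes. The total work is then polynomial in $|\mathcal A|$, $w$ and $1/\delta$.

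We now turn to the lower bound. We use the following inequality (Boucheron et al. 2013, Theorem 6.7 and its proof). Let $F$ be a bounded function of finitely many independent variables, and let $F_k$ be its infimum over the $k$th variable with the others fixed. If $\sum_k(F-F_k)^2\le v$ always holds, then
$$
\mathrm E\,e^{\lambda(F-\mathrm EF)}\le e^{\lambda^2v/2}\qquad(\lambda\ge0). \tag{5}
$$

PROPOSITION 2. *Let $Z=\min_\gamma\{c(\gamma)+b_\gamma\}$, where $\gamma$ ranges over a fixed family of sets of at most $L$ arcs and the $b_\gamma$ are constants. Then $\mathrm E\,e^{\lambda(\mathrm EZ-Z)}\le e^{\lambda^2L/2}$ for $\lambda\ge0$.*

*Proof.* Fix a minimizing $\gamma$. Changing the cost of one of its arcs raises $Z$ by at most 1, and changing any other cost cannot raise $Z$. Apply (5) to $F=-Z$ with $v=L$. □

Fix an arbitrary algorithm with budget $w$. We may assume that it never repeats an evaluation. Append one last batch containing the unevaluated arcs of its output $P$.

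A node is *seen at time* $t$ if batch $t$ is the first to contain an arc incident to it. We regard $o$ and $f$ as seen at time 0. At most $2(w+1)S\le4wS$ other nodes are seen. Within each stage, give the seen nodes *ranks* $1,2,\dots$ in the order in which they are seen, breaking ties by a fixed rule. The nodes seen at time $t$, and their ranks, are known before the costs of batch $t$ are returned.

We shall describe how $P$ was found using a small amount of data. A *script* consists of:

- a set $B\subseteq\{1,\dots,S-1\}$ of *marked* stages, with a positive integer $k_s$ for each $s\in B$;
- a set of *moves* $(a,b,i,j)$, with $a<b$ in $B\cup\{0,S\}$, $i,j\ge0$ and $1\le i+j\le\min\{h,b-a\}$, whose windows $\{a+1,\dots,a+i\}\cup\{b-j+1,\dots,b\}$ partition the layers.

Given a script, let $X_s$ be the node of rank $k_s$ in stage $s$, if there is one. Let $X_0=o$ and $X_S=f$. A move *opens* at the first time by which $X_a$ and $X_b$ have both been seen, provided that they form a gap.

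Write $p_0,\dots,p_S$ for the nodes of $P$. The script *fits* the run if $X_s=p_s$ for every $s\in B$ and, for each move, no arc of $P$ in its window belongs to a batch earlier than its opening time. In that case define
$$
\Delta=\sum_{(a,b,i,j)}\big[z_{ij}(p_a,p_b)-W(p_{a+i},p_{b-j})\big]-c(P). \tag{6}
$$

PROPOSITION 3. *For every fixed script and every $\lambda\ge0$,*
$$
\mathrm E\big[e^{\lambda\Delta};\ \text{the script fits}\big]\le e^{\lambda^2S/2}.
$$

*Proof.* Let $c'$ be an independent copy of $c$. An observer knows the algorithm's random bits and inspects each cost when it is returned.

The observer also processes each move at its opening time $T$, after batch $T$ has been chosen and before its costs are returned. Moves that open together are processed in a fixed order. To process a move, the observer inspects $c$ and $c'$ on the whole window and forms a vector $\hat c$ there. It equals $c'$ on arcs evaluated before time $T$, and $c$ on all other arcs. Put
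$$
Y=z_{ij}(X_a,X_b)-Z_{ij}(X_a,X_b;\hat c).
$$

The observer always chooses what to inspect as a function of what is already known. Conditionally on that knowledge, the uninspected variables are therefore independent and have their original distributions. Because the windows are disjoint, none of the variables that make up $\hat c$ was inspected before this move. So $\hat c$ conditionally has the original distribution, while $X_a$ and $X_b$ are known.

By Proposition 2, the conditional expectation of $\exp(\lambda Y-\lambda^2(i+j)/2)$ is at most 1. The product of these factors, taken in the order of processing, is a supermartingale. The windows contain $S$ layers in all, so
$$
\mathrm E\exp\Big(\lambda\sum Y\Big)\le e^{\lambda^2S/2},
$$
where the sum is over the moves that open.

Suppose that the script fits. Then every move opens. The part $\gamma$ of $P$ in its window is an $(i,j)$-advance with $\hat c(\gamma)=c(\gamma)$. Hence
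$$
Z_{ij}(p_a,p_b;\hat c)\le c(\gamma)+W(p_{a+i},p_{b-j}).
$$
Summing over the moves gives $\sum Y\ge\Delta$. □

Next we show that a small family of scripts covers every run. Let $t_s$ be the time at which $p_s$ is seen. Call an interval of stages $[a,b]$ *fresh* if
$$
t_s\ge\max\{t_a,t_b\}\quad\text{for all }a<s<b .
$$
The interval $[0,S]$ is fresh. We use three facts.

(a) If $[a,b]$ is fresh, no arc of $P$ in it is evaluated before time $\max\{t_a,t_b\}$. Indeed, both ends of an arc are seen by the time it is evaluated. Either one end is interior to $[a,b]$, or the ends are $p_a$ and $p_b$.

(b) If a fresh interval is *split* at an interior stage with the smallest $t_s$, both pieces are fresh.

(c) The ranks in a fitting script sum to at most $4wS$. For real $0<k\le S$, the number of ways to choose at most $k$ marked stages with such ranks is at most
$$
\sum_{l\le k}\binom Sl\binom{4wS}{l}\le\Big(\frac{4e^2wS^2}{k^2}\Big)^{k}. \tag{7}
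$$
This follows from $\sum_{l\le k}\binom Ml\le(eM/k)^k$ for $0<k\le M$.

PROPOSITION 4. *Let $h\ge6$. There is a fixed family of at most $K=(2wh)^{12S/h}$ scripts such that, in every run, one of them fits and satisfies $\Delta\ge W_h-c(P)$.*

*Proof.* We build a binary tree of fresh intervals with root $[0,S]$. Consider an interval $[a,b]$ of length $L$.

If $L\le h$, make it a leaf and record the move $(a,b,L,0)$. By (3), its term in (6) is at least $W(p_a,p_b)$.

If $L>h$, split it as in (b). As long as one of the two latest pieces is longer than $L-h$, choose such a piece and split it again. This is possible because $L-h\ge1$. The process ends with an interval $[a',b']$, longer than $L-h$, split into fresh pieces $[a',x]$ and $[x,b']$ of length at most $L-h$. These two pieces are the children of $[a,b]$.

Put $i=a'-a$ and $j=b-b'$, so that $i+j<h$. Mark those of $a',x,b'$ that are interior to $[a,b]$, with the ranks of the corresponding nodes of $P$. If $i+j\ge1$, record the move $(a,b,i,j)$. By the two options in (3), its term in (6) satisfies
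$$
z_{ij}(p_a,p_b)-W(p_{a'},p_{b'})\ge W(p_a,p_b)-W(p_{a'},p_x)-W(p_x,p_{b'}). \tag{8}
$$
If $i+j=0$, no move is recorded, and the right side of (8) is at most zero by (3).

The recorded windows partition the layers, and the script fits by (a). Summing over the tree, the lower bounds telescope to $\Delta\ge W(o,f)-c(P)$.

It remains to count the scripts that can arise. We claim that an interval of length $L>h$ generates at most $2L/h-1$ internal vertices. We use induction on $L$.

- If both children are leaves, the count is $1\le2L/h-1$.
- If exactly one child is a leaf, the count is at most $1+2(L-h)/h-1=2L/h-2$.
- If neither is a leaf, the count is at most $1+2L/h-2$.

So the tree has at most $2S/h$ internal vertices, and there are at most $k=6S/h\le S$ marked stages.

The script is determined by the marked stages, their ranks, the shape of the tree, and two bits per internal vertex recording whether $i>0$ and whether $j>0$. Indeed, the marks inside an interval occur in a known order: $a'$ if $i>0$, the marks inside the left child, $x$, the marks inside the right child, and $b'$ if $j>0$.

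There are at most $4^m$ shapes with at most $m$ internal vertices. Using (7) and $e^2<9$, the number of scripts is at most
$$
16^{2S/h}(wh^2)^{6S/h}\le(3wh^2)^{6S/h}\le K. \qquad\square
$$

We can now prove our main result.

THEOREM 1. *Under Assumption 1, inequality (1) holds for all integers $h\ge1$ and $w\ge2$. Moreover, every algorithm with budget $w$ satisfies*
$$
\Pr\Big(c(P)\le W_h-5S\sqrt{\log(2wh)/h}-y\Big)\le e^{-y^2/(2S)}\qquad(y\ge0).
$$

*Proof.* The upper bound is Proposition 1. For $h<6$ the error term in the lower bounds exceeds $S$, so they follow from (4). For $h\ge6$, Propositions 3 and 4 give
$$
\mathrm E\,e^{\lambda(W_h-c(P))}\le Ke^{\lambda^2S/2}\qquad(\lambda\ge0). \tag{9}
$$
Jensen's inequality, with $\lambda=\sqrt{2\log K/S}$, yields
$$
W_h-\mathrm E\,c(P)\le\sqrt{2S\log K}=S\sqrt{24\log(2wh)/h}.
$$
Markov's inequality in (9) gives $\Pr(W_h-c(P)\ge x)\le Ke^{-x^2/(2S)}$ for $x\ge0$. Take $x=\sqrt{2S\log K}+y$. □

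COROLLARY 1. *For $0<\varepsilon\le1/2$ and $w\ge2$, the algorithm of Section 2.2 attains expected cost at most $V(w)+\varepsilon S$ with budget $(w/\varepsilon)^{O(\varepsilon^{-3}\log N)}$. The implied constant is absolute.*

*Proof.* Some $h=O(\varepsilon^{-2}\log(w/\varepsilon))$ makes the error on the left of (1) at most $\varepsilon S/2$. Apply Proposition 1 with this $h$ and budget $\lceil N^{2h/\varepsilon}\rceil$. □

COROLLARY 2. *Consider problems satisfying Assumption 1 with $S\to\infty$ and $N$ bounded, and let $y_S$ be any target costs.*

*(i) Expected cost at most $y_S+o(S)$ is attainable with $e^{o(S)}$ evaluations if and only if $W_h\le y_S+o(S)$ for some $h=o(S)$.*

*(ii) Expected cost at most $y_S+\varepsilon S$ is attainable for every fixed $\varepsilon>0$ with $S^{O(1)}$ evaluations if and only if, for every fixed $\varepsilon>0$, some $h=O(\log S)$ has $W_h\le y_S+\varepsilon S$. The same holds with $O(S)$ evaluations and $h=O(1)$. The inequalities are for large $S$, and the constants may depend on $\varepsilon$.*

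*Proof.* For (i), given $w$ take $h=\lceil\sqrt{S\log(wS)}\rceil$, and given $h$ take $w=\lceil e^{\sqrt{hS}}\rceil$. For (ii), use the choices in the proof of Corollary 1. □

Taking $y_S=V^\star$ characterizes the problems on which nearly optimal paths can be found within each class of budgets.

### 2.4. Algorithms with Few Iterations

When evaluations are made in only a few parallel rounds, the simpler quantity $U_h$ takes the place of $W_h$.

THEOREM 2. *Under Assumption 1, for all integers $h,r\ge1$ and $w\ge2$,*
$$
V_r(w)\ge U_h-5S\sqrt{\frac{r\log(2wh)}{h}},\qquad V_1(N^h)\le U_h .
$$

*Proof.* For the second inequality, evaluate in one batch all paths between consecutive waypoints of a sequence attaining $U_h$. They use at most $N^h$ arcs per layer.

The first inequality follows from (4) if $h<6r$, and from $U_h\le V^\star$ if $h>S$. Assume $6r\le h\le S$. After the final batch is appended, $t_s\in\{1,\dots,r+1\}$ for $0<s<S$.

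Cut $[0,S]$ into $\lceil S/h\rceil$ blocks of length at most $h$, and mark the boundaries between blocks. Scan each block from its left end, and mark every interior stage at which $t_s$ reaches a new strict minimum. Do the same from its right end. Each scan marks at most $r$ stages.

Let $x$ and $x'$ be the leftmost and rightmost minimizers of $t_s$ in a block. The first scan divides the part to the left of $x$ into fresh intervals, and the second does so to the right of $x'$. If $x<x'$, then $[x,x']$ is fresh too. Thus $[0,S]$ is divided into at most $(2r+1)\lceil S/h\rceil\le6rS/h$ fresh intervals, each of length at most $h$.

Record the move $(a,b,b-a,0)$ for each such interval, and give each marked stage the rank of its node on $P$. This script fits. Its terms in (6) are the expected distances along a sequence of waypoints, so $\Delta\ge U_h-c(P)$. The marked stages and ranks determine the script. By (7) with $k=6rS/h$, there are at most $(2wh)^{12rS/h}$ possibilities. Conclude as in Theorem 1. □

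COROLLARY 3. *In the setting of Corollary 2, $V_r(w)\le y_S+o(S)$ for some $r,w$ with $r\log(wS)=o(S)$ if and only if $U_h\le y_S+o(S)$ for some $h=o(S)$. In that case one batch of $e^{o(S)}$ evaluations suffices.*

*Proof.* Given $r$ and $w$, take $h=\lceil\sqrt{Sr\log(wS)}\rceil$. Given $h$, take $r=1$ and $w=N^h$. □

In each iteration of parameter-free SFP, every node draws an outgoing arc. The algorithm evaluates the resulting path and the paths obtained by changing one of its decisions. This is one batch of at most $NS^2$ arcs. After $r$ iterations, the best path found therefore has expected cost at least $V_r(rNS)$. Under Assumption 1 and with $N$ bounded, SFP can come within $o(S)$ of $V^\star$ in $o(S/\log S)$ iterations only if fixed waypoints spaced $o(S)$ apart do so too.

## 3. Path Finding in Locally Dependent Environments

### 3.1. Extension of the Main Results

In a physical medium, nearby arcs have correlated costs. The following assumption allows for this.

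ASSUMPTION 2. *The costs are functions of independent variables, called cells, and each cost takes values in a fixed interval of length one. Each arc depends on between 1 and $D$ cells. Each cell affects between 1 and $D$ arcs, and these lie within $D$ consecutive layers.*

Define $W^D$ and $W_h^D$ by (2) and (3), with $z_{ij}(u,v)+4D$ in place of $z_{ij}(u,v)$ in (3).

THEOREM 3. *Under Assumption 2, for $6\le h\le S$ and $w\ge2$,*
$$
W_h^D-5DS\sqrt{\frac{\log(2wD^2h)}{h}}-\frac{32DS}{h}\le V(w)\le W_h^D+S\,\frac{h\log N}{\log w}.
$$
*For $6r\le h\le S$,*
$$
V_r(w)\ge U_h-5DS\sqrt{\frac{r\log(2wD^2h)}{h}}-\frac{24DrS}{h},\qquad V_1(N^h)\le U_h .
$$

*Proof.* We give the changes to the preceding proofs. The bound on $V_1$ did not use independence.

*Upper bound on $V(w)$.* Call the first $D$ and last $D$ layers of the current gap its *fringe*. The cells of its other arcs affect no arc outside the gap, so they retain their original distribution given the history.

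In Steps 2 and 3, replace all fringe costs by their means. In Step 3, draw the remaining unevaluated costs from their conditional distribution given the evaluated costs outside the fringe. Then $\tilde c$ is again independent of the $w$ draws and has the same distribution as each of them.

Replacing the fringe costs changes $z_{ij}$ by at most $2D$. An advance that is not a miss has $c(\gamma)\le\tilde c(\gamma)+2D$. If each advance is charged $\tilde c(\gamma)+2D$, the martingale of Proposition 1 becomes a supermartingale starting at $W_h^D$. The estimate of the number of misses is unchanged.

*Concentration.* In Proposition 2, suppose that cell $k$ affects $n_k$ arcs of the minimizing set. Changing that cell raises $Z$ by at most $n_k\le D$, and $\sum_kn_k\le DL$. So the proposition holds with $D^2L$ in place of $L$.

*Scripts.* Declare a node seen as soon as a submitted arc shares a cell with an arc incident to that node. At most $4wD^2S$ nodes other than $o$ and $f$ are seen, so the counts hold with $wD^2$ in place of $w$.

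For a script to fit, now require that no arc of $P$ in a window shares a cell with an arc evaluated before the move opens. The argument for (a) proves this for fresh intervals.

*The observer.* The observer inspects the cells of each evaluated arc. When a move opens, the observer inspects all cells whose arcs lie entirely in its window. The vector $\hat c$ is computed from the newly inspected cells, with new independent copies of all other cells. It conditionally has the original distribution.

If the script fits, $\hat c$ and $c$ agree on the arcs of $P$ in the window, except within $D$ layers of its at most four ends. For a script with $M$ moves, it follows that
$$
\mathrm E\big[e^{\lambda(\Delta-4DM)};\ \text{the script fits}\big]\le e^{\lambda^2D^2S/2}.
$$

The script of Proposition 4 has $M\le4S/h$. Because of the added term in (3), it satisfies $\Delta\ge W_h^D-c(P)-4DM$. The script of Theorem 2 has $M\le6rS/h$ and $\Delta\ge U_h-c(P)$. Summing over scripts and applying Jensen's inequality gives both lower bounds. □

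### 3.2. Path Finding in Maritime Navigation

The next estimate is a standard skeleton argument (compare Alexander 1997). It places navigation problems within our classification.

PROPOSITION 5. *Under Assumption 2, suppose that at most $R\ge1$ nodes can be reached in exactly $h$ steps from any node. Then $U_h\le V^\star+DS\sqrt{2\log R/h}$.*

*Proof.* Record the nodes of a path at the stages divisible by $h$. There are at most $R^{S/h}$ such sequences. For each, the least cost $Z$ of a path through it has mean at least $U_h$. By the concentration estimate above, $\mathrm E\,e^{\lambda(U_h-Z)}\le e^{\lambda^2D^2S/2}$. Since $d(o,f)$ is the least of these variables, summing and applying Jensen's inequality proves the claim. □

Consider an idealized vessel model in which stages are time steps, and a node records a planar grid position and one of finitely many headings. Suppose that the speed is bounded and that the sea satisfies Assumption 2. Mean costs may depend arbitrarily on heading, position and time.

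Here $R=O(h^2)$, and the paths between two consecutive waypoints use $O(h^2)$ arcs per layer. One batch of $O(S\varepsilon^{-4}\log^2(1/\varepsilon))$ evaluations therefore comes within $\varepsilon S$ of the optimum in expectation. The waypoints depend only on the statistics of the sea.

## 4. Analytical Results for Test Problems

### 4.1. Long Memory with a Prescribed Final State

We now show that a prescribed target can make a time-homogeneous problem hard for every algorithm.

Let the decisions be $x_1,\dots,x_S\in\{0,\dots,N-1\}$, and let the state be the last $n$ decisions. The initial and final states are both $(0,\dots,0)$. Thus $x_1,\dots,x_{S-n}$ are free, and an arc in layer $s$ is a word $(x_{s-n},\dots,x_s)$.

Let the arc costs be independent copies of a nonconstant, mean-zero variable $\xi$ with values in an interval of length one. For $\rho>0$, put
$$
\Lambda(\lambda)=\log\mathrm E\,e^{-\lambda\xi},\qquad g(\rho)=\inf_{\lambda>0}\frac{\rho+\Lambda(\lambda)}{\lambda}.
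$$
The ratio $\Lambda(\lambda)/\lambda$ is positive and nondecreasing, so $g(\rho)>0$.

THEOREM 4. *Fix $N$, the distribution of $\xi$, and $\alpha\in(0,1)$. Let $n=\lfloor\alpha S\rfloor$ and $S\to\infty$. If $w\to\infty$ and $\log w=o(S)$, then*
$$
\frac{V(w)}{S}\to-(1-\alpha)\,g(\log N),\qquad\text{whereas}\qquad\frac{V^\star}{S}\to-g\big((1-\alpha)\log N\big).
$$
*The second limit is strictly smaller than the first.*

*Proof.* By Jensen's inequality, any family of at most $e^{\rho L}$ sets of $L$ arcs satisfies
$$
\mathrm E\min_\gamma c(\gamma)\ge-Lg(\rho). \tag{10}
$$

*The attainable cost.* Write $g_0=g(\log N)$, and suppose that $h\le\min\{n,g_0n\}$. Define $F(\ell)=0$ for $\ell\le n$, and $F(\ell)=-g_0(\ell-n)-h$ for $\ell>n$. We show by induction that $W(u,v)\ge F(\ell)$ for every gap of length $\ell$.

A gap with $\ell\le n$ contains a single path, so $W(u,v)=0$. For $\ell>n$, we check the options in (3).

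- For a waypoint, we need $F(\ell_1)+F(\ell_2)\ge F(\ell_1+\ell_2)$. This follows from $h\le g_0n$ if both lengths exceed $n$, and from monotonicity otherwise.
- If $\ell-i-j>n$, there are at most $N^{i+j}$ advances, since in-degrees are also at most $N$. By (10), $z_{ij}\ge-g_0(i+j)+F(\ell-i-j)=F(\ell)$.
- If $\ell-i-j\le n$, then $z_{ij}\ge-h\ge F(\ell)$, since every cost is at least $-1$.

For an upper bound, use $(h,0)$-advances while at least $n+h$ layers remain, and then any fixed path. Each set of these advances forms a full $N$-ary tree of depth $h$. Let $\mu_h$ be the expected minimum cost of a branch of that tree. Then
$$
-g_0(S-n)-h\le W_h\le\lfloor(S-n)/h\rfloor\,\mu_h .
$$
The Hammersley–Kingman–Biggins theorem gives $\mu_h/h\to-g_0$ (see Biggins 1977). Hence $W_h/S\to-(1-\alpha)g_0$ whenever $h\to\infty$ and $h=o(S)$. Apply the left side of (1) with $h=\lceil\sqrt{S\log(wS)}\rceil$ and the right side with $h=\lceil\sqrt{\log w}\rceil$. This proves the first limit.

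*The optimal cost.* Put $\theta=(S-n)/S$ and $\rho=(1-\alpha)\log N$. There are $N^{\theta S}$ paths. Since $g$ is concave and hence continuous, (10) gives $\liminf V^\star/S\ge-g(\rho)$.

For the converse we use the second moment method. Fix $0<y<g(\rho)$ and let $L=\lfloor\sqrt S\rfloor$. Block $k$ consists of layers $(k-1)L+1,\dots,kL$. Keep the blocks with
$$
\frac{L}{1-\theta}\le kL\le S-\frac{L}{1-\theta},
$$
and let $m$ be their number. They cover all but $O(L)$ layers.

Let $J_k$ be the set of integers in $(\theta(k-1)L,\theta kL]$. These are disjoint sets of indices of free decisions, each of size at least $\theta L-1$. For every layer $s$ of a kept block $k$, we have $J_k\subseteq[s-n,s]$. Two paths that share an arc in that block therefore agree on $J_k$.

Call a path *good* if its cost in every kept block is at most $-yL$, and let $X$ count the good paths. By Cramér's theorem, the condition for one block has probability
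$$
q=e^{-(I(y)+o(1))L},\qquad I(y)=\sup_{\lambda\ge0}\{\lambda y-\Lambda(\lambda)\}.
$$
The function $I$ is convex, with $I(0)=0$ and $I(g(\rho))\le\rho$. Thus $I(y)<\rho$.

Consider the ordered pairs of paths that share arcs in exactly a given set $T$ of kept blocks. They make up at most a fraction $N^{-(\theta L-1)|T|}$ of all pairs. Both paths of such a pair are good with probability at most $q^{2m-|T|}$. Summing over $T$,
$$
\frac{\mathrm EX^2}{(\mathrm EX)^2}\le\Big(1+\frac{N^{1-\theta L}}{q}\Big)^m\to1 .
$$
So a good path exists with probability tending to one. Costs are bounded, so $\limsup V^\star/S\le-y$. Let $y$ increase to $g(\rho)$.

*Strictness.* For every $\lambda>0$,
$$
\frac{\rho+\Lambda(\lambda)}{\lambda}\ge(1-\alpha)g_0+\alpha\,\frac{\Lambda(\lambda)}{\lambda}.
$$
The left side tends to infinity as $\lambda\to0$. The last term is bounded away from zero when $\lambda$ is. Hence $g(\rho)>(1-\alpha)g_0$. □

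If the final state is left free, (10) and the same forward advances show that an ordinary rolling horizon is asymptotically optimal. The hardness is caused by the target.

### 4.2. Necessity of Both Options and Sharpness of the Bound

**Looking ahead from both ends.** Following Angel et al. (2008) and Hunter and Pippenger (2013), glue an $N$-ary tree of depth $n$ to its mirror image along the leaves, so that $S=2n$. Take $N=16$, with costs 0 and 1 equally likely. Repeated $(1,1)$-advances give $W_2\le2n(3/4)^{16}<0.011S$.

For $h<n$, call layers $s$ and $S+1-s$ a *distant pair* if $s\le n-h$. The arc used in either layer determines the arc used in the other. A window with $i=0$ or $j=0$ never contains both, so the arc treated later has expected cost $1/2$. If (3) is restricted to such windows, its value is at least $(n-h)/2$.

Also $U_h\ge(S-h)/2$, because a gap contains several paths only if it straddles the middle stage. By Theorem 2, $o(S/\log S)$ iterations of SFP on this network do no better, to first order, than a path chosen blindly.

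**Waypoints.** Put two copies of this network in series. A waypoint at the junction keeps the cost per stage below $0.011$. Without waypoints there is only one gap. The first window that contains a distant pair of one copy completes the other copy and, having only two parts, contains no distant pair of it. In one of the copies, then, no distant pair is treated jointly. The value is again at least $(n-h)/2$.

**The error term.** Let $w$ be a power of two with $2\le h\le w\le2^h$. Form a series of identical sections, each with $4h$ layers. Within the first $h$ layers of a section, a binary tree branches into $w$ lanes, which meet again only at its last node. Costs in layers $2h+1,\dots,3h$ are $\pm1/2$ with equal probability. All other costs are zero.

Any part of a window that meets a random layer is anchored at a node inside a lane. All advances for that window thus use the same random arcs, and induction gives $W_h=0$.

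On the other hand, budget $w$ suffices to evaluate the whole network. In each section the best of $w$ independent lanes has expected cost at most $-\kappa\sqrt{h\log w}$, for an absolute constant $\kappa>0$. Therefore
$$
W_h-V(w)\ge\frac{\kappa}{4}\,S\sqrt{\frac{\log w}{h}} .
$$
In this range, the error term on the left of (1) is optimal up to a constant factor.

## 5. Conclusion and Future Work

For staged networks with bounded out-degree and independent costs of bounded range, we showed that waypoints and two-sided look-ahead can match every search algorithm, up to $\varepsilon S$ in cost and a polynomial increase in evaluations per stage. Equation (3) thus determines which of these problems can be solved approximately with few evaluations. The value $U_h$ determines which can be solved in few iterations, and this gives a necessary condition for the quick success of parameter-free SFP.

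Our results count evaluations and assume known distributions. The planning step takes time polynomial in the size of the network, which may itself be very large. It remains open how far the exponent in Corollary 1 can be reduced, what replaces (3) when costs have long-range dependence, and when SFP itself attains the value of fixed waypoints.
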